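# On Randomized Cycle Compression of Nonnegative Matrix Products and Its Use for Inconsistent Factorized Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Solvers for factorized linear systems avoid the product of the factors because it is expensive to form. We show that when the factors are nonnegative, the product can be approximated for little more than the cost of reading them. Let $A\in\mathbb R^{m\times n}$ be a product of any number of entrywise nonnegative matrices with $s$ nonzeros in total. The Randomized Cycle Compression (RCC) method finds a sparse $\tilde A$ with $\|\tilde A-A\|_2\le\epsilon\|A\|_2$ in $(s+(m+n)/\epsilon^2)^{1+o(1)}$ operations. Earlier sampling methods pay the $\epsilon^{-2}$ term once for each factor. As a consequence, the minimum-norm least squares solution of $Ax=b$ can be approximated to high accuracy in $s^{1+o(1)}+\tilde O(\sqrt{sr}\,\kappa)$ operations, given bounds $r$ and $\kappa$ on the rank and condition number of the product. No assumption is made on consistency or on the shapes, ranks and conditioning of the factors. Both results hold with high probability in exact arithmetic, and they extend to nonnegative linear circuits.

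**Keywords:** inconsistent factorized linear system, nonnegative matrix product, approximate matrix multiplication, short cycle decomposition, matrix martingale

**MSC:** 65F10, 65F20, 65F50, 68W20

## 1. Introduction

We study the least squares solution of the factorized linear system

$$U_1U_2\cdots U_L\,x=b, \tag{1}$$

where the factors are entrywise nonnegative and have $s$ nonzeros in total. The product $A=U_1\cdots U_L\in\mathbb R^{m\times n}$ is not available, and $b$ need not lie in its range. Nonnegative matrix factorization gives such systems with $L=2$. Time-dependent Markov chains and repeated averaging give them with large $L$. Write $\kappa=\|A\|_2\|A^\dagger\|_2$ and $\kappa_F=\|A\|_F\|A^\dagger\|_2$.

For two factors, Ma, Needell and Ramdas [1] interlace Kaczmarz iterations on $U_1y=b$ and $U_2x=y$. Zhao, Wang and Zhang [2] use Gauss-Seidel steps for the first subsystem. Zhang, Wu and Wei [3] propose average block and greedy block versions and test them on nonnegative factorizations. These methods aim at $U_2^\dagger U_1^\dagger b$, which can differ from $A^\dagger b$ for general shapes [1], and their rates depend on the conditioning of each factor. LSQR [4] handles all shapes, with the standard cost bound $\tilde O(s\kappa)$. If $A$ were available, the randomized Kaczmarz method [5] would solve a consistent system in $\tilde O(n\kappa_F^2)$ operations. The question behind this literature is how much is lost by not having the product.

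Cohen and Lewis [6] approximate a nonnegative product by random walks through its factors. Spectral error $\epsilon\|A\|_2$ is reached with $\tilde O((m+n)/\epsilon^2)$ walks, each of length $L$. Graph sparsification [7, 8] gives stronger, relative guarantees for random walk matrices, but for distinct factors it also pays an $\epsilon^{-2}$ term per factor. For many sparse factors, both approaches cost about $s/\epsilon^2$.

This paper removes the dependence on $L$. Theorem 1 approximates a nonnegative product in $(s+(m+n)/\epsilon^2)^{1+o(1)}$ operations. For square matrices and $\epsilon\ge n^{-1/2}$, this is the size of the input plus the worst-case size of the output, up to the $o(1)$ in the exponent.

Theorem 2 then solves (1) in $s^{1+o(1)}+\tilde O(\sqrt{sr}\,\kappa)$ operations, given $r\ge\operatorname{rank}A$ and a bound on $\kappa$. For $r\le n$ we have $2\sqrt{sr}\,\kappa\le s+n\kappa_F^2$. Hence, up to logarithms and an almost linear term, the cost is within the Kaczmarz bound for the explicit product. Bounds of this type are known for a single explicit matrix [9]. To our knowledge, both theorems are new for products of unbounded length.

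The method views the factors as a flow network. Each edge receives a score that measures its influence on the product, and the scores sum to at most $m+n$ at any depth. Edges of low score are removed by random circulations on short cycles. The main step, Lemma 5, shows that these scores remain valid when all layers are randomized at once.

Several ingredients come from earlier work. Li and Schild [10] score edges by their effect on a set of terminals in undirected graphs, and theirs is the closest result in spirit. Random circulations on short cycles are due to Chu et al. [11]. Our bound on the total score is a quadratic analogue of the weight lemma of Braverman et al. [12]. The solver adapts the preconditioning chains of Dereziński and Sidford [13] and the regularization homotopy of Kapralov et al. [14].

Section 2 fixes notation and recalls two tools. Section 3 presents the methods and proves both theorems. Section 4 gives examples, and Section 5 concludes.

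## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $z^{\otimes2}=zz^T$. Costs count exact real operations, including roots and random draws. The notation $\tilde O$ hides powers of logarithms of the size, the condition number and the inverse accuracy.

A *nonnegative circuit* is a directed acyclic graph with $n$ inputs, $m$ outputs and a positive coefficient $a_e$ on each edge. Inputs have no entering edges and outputs have no leaving edges. Each non-input node holds the weighted sum of its predecessors. The circuit computes $A$ if the input $x$ produces the output $Ax$. Its size is its number of edges, so (1) is a circuit of size $s$.

We delete nodes that lie on no path from an input to an output. This removes only zero rows and columns of $A$, so we may assume $m,n\le s$. Products with $A$ and $A^T$ cost $O(s)$.

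A *network* is such a graph $(\mathcal V,\mathcal E)$ with positive weights $w_e$, in which inflow equals outflow at every internal node. Let $\pi_v$ be the flow through $v$. Each edge also has a positive integer *stage*. At each node, all entering edges share one stage and all leaving edges share one later stage.

Let $\mathcal V_0$ be the set of inputs. Obtain $\mathcal V_j$ from $\mathcal V_{j-1}$ by replacing the tails of the edges of stage $j$ with their heads. The last of these sets is the set of outputs.

Let $\mathbf e_j$ denote a coordinate vector. Set $\alpha_j=\mathbf e_j/\sqrt{\pi_j}\in\mathbb R^n$ at inputs and $\beta_i=\mathbf e_i/\sqrt{\pi_i}\in\mathbb R^m$ at outputs. Extend them forward and backward, respectively, by

$$\alpha_v=\frac1{\pi_v}\sum_{e=(u,v)}w_e\alpha_u,\qquad \beta_u=\frac1{\pi_u}\sum_{e=(u,v)}w_e\beta_v. \tag{2}$$

In sums over edges, $u$ and $v$ always denote the tail and head of $e$.

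**Table 1.** Quantities attached to a network

| Quantity | Definition |
|---|---|
| Transfer matrix | $Q=\sum_{\text{outputs } i}\pi_i\beta_i\alpha_i^T\in\mathbb R^{m\times n}$ |
| Score of an edge | $t_e=w_e(\lVert\alpha_u-\alpha_v\rVert^2+\lVert\beta_u-\beta_v\rVert^2)$ |

We use the following two published results.

**Lemma 1** (Tropp [15]) Let $Z_1,Z_2,\dots$ be $d_1\times d_2$ martingale differences with $\|Z_j\|\le a$. Let $\nu_k$ be the larger of the norms of $\sum_{j\le k}\mathbb E_{j-1}Z_jZ_j^T$ and $\sum_{j\le k}\mathbb E_{j-1}Z_j^TZ_j$. Then

$$\mathbb P\Big(\exists k:\ \Big\|\sum_{j\le k}Z_j\Big\|\ge t,\ \nu_k\le\nu\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\nu+at/3}\Big).$$

In particular, if $a\le\sqrt\nu$, $\Lambda\ge1$ and $t=2\Lambda\sqrt\nu$, the bound is at most $(d_1+d_2)e^{-\Lambda}$.

**Lemma 2** (Liu, Sachdeva and Yu [16]) There is an absolute constant $c_0$ and a randomized algorithm with the following property. Given an undirected graph with $p$ vertices and $M$ edges, it partitions all but $c_0p$ edges into cycles of length $\exp(O(\sqrt{\log p}\log\log p))$ in time $(M+p)\exp(O(\sqrt{\log p}))$.

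The cycles may be taken to be simple. The output can be checked, so repetition makes the failure probability as small as needed.

## 3. The RCC method

We first turn a circuit into a network and bound the total score. Algorithm 1 then removes edges, Algorithm 2 uses it to multiply the factors, and Algorithm 3 solves (1).

**Lemma 3** Given a nonnegative circuit of size at most $s$ for $A$, one can compute in $O(s\log 2n)$ operations a number $\rho$, a diagonal matrix $\Theta\ge0$ and a network with at most $3s$ nodes, $2s$ edges and $4s$ stages, such that

$$\|A\|^2\le\rho\le2\|A\|^2,\qquad A=Q\Theta,\qquad\|\Theta\|^2\le\rho .$$

**Proof.** Put $M=A^TA$, $d=\lceil\log_22n\rceil$ and $\rho=(\mathbf 1^TM^d\mathbf 1)^{1/d}$. The matrix $M$ has a nonnegative unit top eigenvector, whose entries are at most $1$. Hence $\|M\|^d\le\rho^d\le n\|M\|^d$, which gives the first claim.

Let $q=\sum_{j<d}(M/\rho)^j\mathbf 1>0$. The entries of $(M/\rho)^d\mathbf 1$ are nonnegative and sum to $1$. Therefore, entrywise,

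$$Mq/\rho=q-\mathbf 1+(M/\rho)^d\mathbf 1\le q .$$

Let $f_v$ be the node values of the circuit on input $q$. Let $g_v$ be the node values of the reversed circuit on input $Aq$. The weights $w_e=f_ua_eg_v$ form a flow with $\pi_v=f_vg_v$. Thus $\pi_j=q_j(Mq)_j$ at inputs and $\pi_i=(Aq)_i^2$ at outputs.

By (2), the vectors $f_v\alpha_v$ obey the recursion of the circuit. It follows that $Q_{ij}=A_{ij}q_j/\sqrt{\pi_j}$. So $A=Q\Theta$ with $\Theta_{jj}^2=(Mq)_j/q_j\le\rho$.

Finally, number the nodes in topological order and subdivide each edge by a new node. Give stage $2j-1$ to the edges entering the $j$th original node and stage $2j$ to those leaving it. This does not change $Q$. □

**Lemma 4** In every network, $\sum_ew_e(\alpha_u-\alpha_v)^{\otimes2}\preceq I$. If vectors $\phi_v$ are prescribed on $\mathcal V_\ell$ and extended backward by the second rule in (2), then

$$\sum_{e\text{ of stage}\le\ell}w_e(\phi_u-\phi_v)^{\otimes2}\preceq\sum_{v\in\mathcal V_\ell}\pi_v\phi_v^{\otimes2}. \tag{3}$$

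In particular, $\sum_et_e\le m+n$.

**Proof.** Each $\alpha_v$ is a weighted mean over the predecessors of $v$. Hence

$$\sum_{e\text{ of stage }j}w_e(\alpha_u-\alpha_v)^{\otimes2}=\sum_{v\in\mathcal V_{j-1}}\pi_v\alpha_v^{\otimes2}-\sum_{v\in\mathcal V_j}\pi_v\alpha_v^{\otimes2}. \tag{4}$$

Sum over $j$ and use $\sum_{v\in\mathcal V_0}\pi_v\alpha_v^{\otimes2}=I$. For $\phi$, the same identity holds with the right side negated, and summing gives (3). For the last claim, take $\phi=\beta$ and take traces. □

**Algorithm 1** One cycle step

**Input:** A network, a bound $K$ on the cycle length in Lemma 2, $\Lambda\ge2$, $0<\tau\le1/K$ and $\delta=1/(32\Lambda^2K^3)$.

**Output:** A network with the same nodes and the same $\pi_v$.

1. Compute estimates $\hat t_e\in[t_e/2,2t_e]$.
2. Call an edge *light* if $\hat t_e\le\tau/2$ and $w_e\le\delta\min(\pi_u,\pi_v)$.
3. For each stage, form the undirected bipartite graph of its light edges. Apply Lemma 2 to the disjoint union of these graphs.
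4. For each cycle $C=u_1v_1u_2v_2\cdots u_kv_k$, with tails $u_i$, heads $v_i$ and $u_{k+1}=u_1$, let $c_C$ be its least weight. Draw an independent uniform sign $\xi_C$.
5. Add $\xi_Cc_C$ to the weight of each $(u_i,v_i)$, and subtract it from the weight of each $(u_{i+1},v_i)$. Delete edges of weight zero.

Step 1 uses Johnson-Lindenstrauss projection, as in [17]. For a Gaussian matrix $G$ with $O(\Lambda)$ rows, the vectors $G\alpha_v$ obey (2), and likewise for $\beta$. So the step costs $O(\Lambda|\mathcal E|)$ and fails with probability at most $|\mathcal E|e^{-\Lambda}$.

**Lemma 5** Fix an outcome of Steps 1-3 in which the estimates are correct and all cycles have at most $K$ edges. With probability at least $1-3|\mathcal V|^2e^{-\Lambda}$ over the signs, the new transfer matrix satisfies

$$\|\tilde Q-Q\|\le8(\Lambda K)^{3/2}\sqrt\tau .$$

**Proof.** Tildes refer to the new network. For each cycle $C$, let $X_C$ be the matrix with columns

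$$x_{C,i}=\sqrt{c_C}\,(\tilde\alpha_{u_i}-\tilde\alpha_{u_{i+1}}).$$

It depends only on the signs of earlier stages, and its columns sum to zero. We order the cycles by stage.

*An error formula.* Let $\phi$ be prescribed on $\mathcal V_\ell$ and extended backward with the old weights. For a cycle of stage at most $\ell$, let $Y_C$ have columns $\sqrt{c_C}(\phi_{v_i}-\phi_{v_1})$. Put $F_j=\sum_{v\in\mathcal V_j}\pi_v\phi_v\tilde\alpha_v^T$. Expanding $\tilde\alpha$ at the heads and $\phi$ at the tails of stage $j$ gives

$$F_j-F_{j-1}=\sum_{e\text{ of stage }j}(\tilde w_e-w_e)\phi_v\tilde\alpha_u^T=\sum_{C\text{ of stage }j}\xi_CY_CX_C^T .$$

Here we may subtract $\phi_{v_1}$ because the columns of $X_C$ sum to zero. The same computation with unchanged weights shows $F_0=\sum_{v\in\mathcal V_\ell}\pi_v\phi_v\alpha_v^T$. Hence

$$\sum_{v\in\mathcal V_\ell}\pi_v\phi_v(\tilde\alpha_v-\alpha_v)^T=\sum_{C\text{ of stage}\le\ell}\xi_CY_CX_C^T. \tag{5}$$

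The matrix $Y_C$ has at most $K$ columns. Each is a signed sum of at most $K$ vectors $\sqrt{c_C}(\phi_u-\phi_v)$ over distinct edges of $C$. Since $c_C\le w_e$ on $C$, the Cauchy-Schwarz inequality and (3) give

$$Y_CY_C^T\preceq K^2\sum_{e\in C}w_e(\phi_u-\phi_v)^{\otimes2},\qquad\sum_CY_CY_C^T\preceq K^2\sum_{v\in\mathcal V_\ell}\pi_v\phi_v^{\otimes2}. \tag{6}$$

*Each $X_C$ is small.* Put $R^2=8K\tau$. Let $\hat X_C=X_C$ if $\|X_C\|_F\le R$, and $\hat X_C=0$ otherwise.

Fix a non-input node $z$ whose entering edges have stage $\ell$. Take the scalar function $\phi$ equal to $1/\pi_z$ at $z$ and to $0$ elsewhere on $\mathcal V_\ell$. The left side of (5) is then $(\tilde\alpha_z-\alpha_z)^T$, and (6) gives $\sum_C\|Y_C\|^2\le K^2/\pi_z$.

Apply Lemma 1 with $\nu=R^2K^2/\pi_z$, and take a union bound over $z$. Except with probability $|\mathcal V|(n+1)e^{-\Lambda}$,

$$\Big\|\sum_{C\text{ of stage}\le\ell}\xi_CY_C\hat X_C^T\Big\|\le\frac{2\Lambda RK}{\sqrt{\pi_z}}\quad\text{for every }z. \tag{7}$$

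On this event we prove by induction on the stage that $\hat X_C=X_C$ for all $C$. Assume this for all stages before that of $C$. By (5) and (7), each tail $u_i$ of $C$ satisfies

$$\|\tilde\alpha_{u_i}-\alpha_{u_i}\|\le2\Lambda RK/\sqrt{\pi_{u_i}} .$$

For an input the left side is zero. Let $X_C^0$ be defined like $X_C$, with $\alpha$ in place of $\tilde\alpha$. The edges of $C$ are light, so $t_e\le\tau$ and $c_C\le\delta\pi_{u_i}$. Since $C$ has at most $K/2$ tails,

$$\|X_C^0\|_F^2\le2\sum_{e\in C}t_e\le2K\tau=\frac{R^2}4,$$

$$\|X_C-X_C^0\|_F^2\le4\sum_ic_C\|\tilde\alpha_{u_i}-\alpha_{u_i}\|^2\le8\delta\Lambda^2K^3R^2=\frac{R^2}4 .$$

Thus $\|X_C\|_F\le R$, which closes the induction.

*The sum of the $X_CX_C^T$ is small.* Define

$$D_j=\sum_{e\text{ of stage }j}\tilde w_e(\tilde\alpha_u-\tilde\alpha_v)^{\otimes2}\succeq0 .$$

By Lemma 4 for the new network, $\sum_jD_j\preceq I$ for every choice of signs. Let $\mathbb E_{j-1}$ denote expectation given the signs of all stages before $j$. For a head $v$ of stage $j$, put $\bar\alpha_v=\pi_v^{-1}\sum_{e=(u,v)}w_e\tilde\alpha_u$. Then

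$$\tilde\alpha_v=\bar\alpha_v+\frac1{\pi_v}\sum_{(C,i):\,v_i=v}\xi_C\sqrt{c_C}\,x_{C,i}.$$

The signs in this sum are independent, because a simple cycle visits $v$ at most once. Using (4), we obtain

$$\mathbb E_{j-1}D_j=\sum_{e\text{ of stage }j}w_e(\tilde\alpha_u-\bar\alpha_v)^{\otimes2}-\sum_{C\text{ of stage }j}\sum_i\frac{c_C}{\pi_{v_i}}x_{C,i}^{\otimes2}.$$

Now $x_{C,i}^{\otimes2}\preceq2c_C[(\tilde\alpha_{u_i}-\bar\alpha_{v_i})^{\otimes2}+(\tilde\alpha_{u_{i+1}}-\bar\alpha_{v_i})^{\otimes2}]$, and each edge occurs in at most one such bracket. Also $c_C/\pi_{v_i}\le\delta\le1/4$. Therefore

$$\mathbb E_{j-1}D_j\succeq\frac14\sum_{C\text{ of stage }j}X_CX_C^T. \tag{8}$$

Let $W_\ell=\sum_{j\le\ell}\mathbb E_{j-1}D_j$. The martingale $W_\ell-\sum_{j\le\ell}D_j$ has increments of norm at most $1$. Its predictable variation is at most $W_\ell$, because $D_j^2\preceq D_j$.

Suppose $\ell$ is the first index with $\|W_\ell\|>4\Lambda$. Then $\|W_\ell\|\le4\Lambda+1$, while the martingale has norm at least $4\Lambda-1$. By Lemma 1, such an index exists with probability at most

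$$2n\exp\Big(-\frac{3(4\Lambda-1)^2}{32\Lambda+4}\Big)\le2ne^{-\Lambda}.$$

Outside this event, (8) gives

$$\sum_CX_CX_C^T\preceq16\Lambda I. \tag{9}$$

*The error in $Q$.* Take $\ell$ to be the last stage and $\phi=\beta$. Then (5) reads $\tilde Q-Q=\sum_C\xi_CY_CX_C^T$. By (6), $\|Y_C\|_F^2\le K^3\tau$ and $\sum_CY_CY_C^T\preceq K^2I$.

The martingale $\sum_C\xi_CY_C\hat X_C^T$ has increments of norm at most $a=\sqrt8K^2\tau$. When (9) holds, its two variations satisfy

$$\sum_CY_C\hat X_C^T\hat X_CY_C^T\preceq8K^3\tau I,\qquad\sum_C\hat X_CY_C^TY_C\hat X_C^T\preceq16\Lambda K^3\tau I .$$

Apply Lemma 1 with $\nu=16\Lambda K^3\tau$, noting that $a\le\sqrt\nu$ because $K\tau\le1$. This bounds the martingale by $8(\Lambda K)^{3/2}\sqrt\tau$, with additional failure probability $(m+n)e^{-\Lambda}$. On the event (7), the martingale equals $\tilde Q-Q$. The three failure probabilities sum to at most $3|\mathcal V|^2e^{-\Lambda}$. □

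**Remark 1** A circulation changes $Q$ by a product of two differences, one of $\alpha$ and one of $\beta$. Both kinds of differences are square summable over the whole network by Lemma 4. This is why the depth does not appear in the error bound.

To reduce the number of stages we need two exact operations.

To *expand* a stage, put $h=\lceil\log_2 2|\mathcal E|\rceil$. Redirect each edge of the stage to its own new node. For each original head $v$, join the corresponding new nodes to $v$ by a tree in which they are the leaves, every leaf has depth $h$, and every node has at most two children. Each tree edge carries the total flow of the leaves below it. The stage becomes $h+1$ consecutive stages, whose heads all have at most two entering edges.

To *absorb* a stage into the next one, consider each node $z$ entered in the first stage and left in the second. Delete $z$ and its edges. For each pair $e=(u,z)$, $e'=(z,v)$, add an edge $(u,v)$ of weight $w_ew_{e'}/\pi_z$. Give these edges and all remaining edges of the two stages one common stage, and merge parallel edges.

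Both operations produce a network. By (2), they preserve $\pi_v$ and $\alpha_v$ at all surviving nodes, so they preserve $Q$. If the deleted nodes have at most two entering edges, absorption at most doubles the number of edges.

**Algorithm 2** The RCC method

**Input:** A nonnegative circuit for $A$, an accuracy $\epsilon$, and the parameters of Algorithm 1.

**Output:** $\tilde A$.

1. Build the network and the matrix $\Theta$ of Lemma 3.
2. While there is more than one stage, perform the following round.
   - Group consecutive stages in pairs, adding an empty last stage if necessary. Expand the first stage of each pair, using the same $h$.
   - Repeat $h+1$ times: in each group, absorb the next-to-last stage into the last one; then apply Algorithm 1 until
   $$|\mathcal E|\le8(m+n)/\tau+(4/\delta+4c_0)|\mathcal V|. \tag{10}$$
3. Put $\omega=64\Lambda^2/\epsilon^2$. The current transfer matrix has entries $w_{ij}/\sqrt{\pi_i\pi_j}$, where $w_{ij}$ is the weight from input $j$ to output $i$. Keep each nonzero entry independently with probability $p_{ij}=\min\{1,\omega w_{ij}(1/\pi_i+1/\pi_j)\}$ and divide it by $p_{ij}$. Call the result $\hat Q$.
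4. Return $\tilde A=\hat Q\Theta$.

**Theorem 1** Let $A\in\mathbb R^{m\times n}$ be computed by a nonnegative circuit of size at most $s$. Let $0<\epsilon\le1$ and $N=s+(m+n)/\epsilon^2$. With the parameters below and probability $1-O(N^{-10})$, Algorithm 2 uses

$$N\exp\big(O(\sqrt{\log N}\log\log N)\big)=N^{1+o(1)}$$

operations and returns a nonnegative matrix $\tilde A$ with

$$\|\tilde A-A\|\le\epsilon\|A\|,\qquad\operatorname{nnz}(\tilde A)=O\big((m+n)\epsilon^{-2}\log^2N\big).$$

**Proof.** We may assume that $N$ is large. Choose $K=\exp(O(\sqrt{\log N}\log\log N))$ to bound both the cycle length and the time overhead in Lemma 2 for graphs with at most $2N^2$ vertices. With a sufficiently large absolute constant $c_1$, set

$$\Lambda=20\log N,\qquad P=c_1K\log^3N,\qquad\tau=\frac{\epsilon^2}{1024P^2\Lambda^3K^3}.$$

*Sizes.* Each round halves the number of stages, rounded up, and deletes all the nodes that it created. Hence every round starts with at most $3s$ nodes. By (10), it starts with at most

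$$E_0=8(m+n)/\tau+3s(4/\delta+4c_0)$$

edges. Expansion adds at most $hE_0$ nodes and $hE_0$ edges. Algorithm 1 never adds an edge, so the stages awaiting absorption keep in-degree at most two. Each absorption therefore at most doubles the number of edges before (10) is enforced.

All networks thus have size $N(K\log N)^{O(1)}$. This is below $N^2$, as the choice of $K$ requires.

*Number of cycle steps.* By Lemma 4, at most $4(m+n)/\tau$ edges have $\hat t_e>\tau/2$. At most $2|\mathcal V|/\delta$ edges have $w_e>\delta\min(\pi_u,\pi_v)$. Lemma 2 leaves out at most $2c_0|\mathcal V|$ light edges.

So when (10) fails, at least half of the edges lie on cycles, and there are at least $|\mathcal E|/(2K)\ge8\Lambda$ cycles. Each cycle loses an edge with probability at least $1/2$, independently of the others. By Hoeffding's inequality, at least a quarter of them do so, except with probability $e^{-\Lambda}$.

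Each step therefore reduces $|\mathcal E|$ by a fraction at least $1/(8K)$, and $O(K\log N)$ steps restore (10). There are $O(\log^2N)$ absorption phases, so at most $P$ cycle steps occur. Together with the size bound, this proves the operation count.

*Error.* By Lemma 5, each cycle step changes the transfer matrix by at most $\epsilon/(4P)$. The total change before Step 3 is at most $\epsilon/4$. A network with one stage has no internal nodes, so its transfer matrix has the form stated in Step 3.

In that step, only entries with $p_{ij}<1$ are random. The error in such an entry has magnitude at most

$$\frac{\sqrt{\pi_i\pi_j}}{\omega(\pi_i+\pi_j)}\le\frac1{2\omega}$$

and variance at most $w_{ij}/(\omega(\pi_i+\pi_j))$. These variances sum to at most $1/\omega$ along each row and each column. Lemma 1 bounds the sampling error by $2\Lambda/\sqrt\omega=\epsilon/4$. Hence

$$\|\tilde A-A\|\le\tfrac12\epsilon\|\Theta\|\le\epsilon\|A\| .$$

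Since $\sum p_{ij}\le\omega(m+n)$, a Chernoff bound gives the stated sparsity. A union bound over all steps gives the stated probability. □

We now solve (1). Fix $r\in[1,s]$ with

$$r\ge\min\big\{\operatorname{rank}A,\ \sqrt s\,\|A\|_F/\|A\|\big\}, \tag{11}$$

and put $\mu_*=\rho r/s$. The choice $r=\min(m,n)$ is always valid.

A *fast solver* for a positive definite matrix $M$ applies $M^{-1}$ to any vector with relative error $\eta$ in $s\operatorname{polylog}(s/\eta)$ operations. We recall three standard facts. They are used only for matrices that can be applied in $\tilde O(s)$ operations, and all positive definite matrices involved have condition number $O(s)$. Inner solves can therefore be made accurate enough at logarithmic cost.

- **(a)** If $M$ and $M'$ agree up to constant factors in the semidefinite order, a fast solver for $M'$ gives one for $M$ by preconditioned Richardson iteration.
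- **(b)** A fast solver for either of $B^TB+\mu I$ and $BB^T+\mu I$ gives one for the other, provided $\|B\|^2/\mu=O(s)$. This follows from $(B^TB+\mu I)^{-1}=\mu^{-1}(I-B^T(BB^T+\mu I)^{-1}B)$.
- **(c)** Suppose $\operatorname{tr}[B(B^TB+\mu I)^{-1}B^T]\le d$, with $d\ge1$. Ridge leverage score sampling [14, 18] uses $O(\log s)$ solves with $B^TB+\mu I$ and $\tilde O(s)$ further operations. With probability $1-O(s^{-10})$, it returns a nonnegative diagonal $S$ with $O(d\log s)$ nonzeros such that $B^TS^2B+\mu I$ is within a factor $2$ of $B^TB+\mu I$.

**Lemma 6** Let $A$ be as in Theorem 1 and assume (11). With probability $1-O(s^{-9})$, one can construct a fast solver for $A^TA+\mu_*I$ in $s^{1+o(1)}$ operations.

**Proof.** We construct solvers for $A^TA+\mu I$ with $\mu=2^i\mu_*$ in decreasing order. Start with the least such $\mu\ge\rho$, where (a) applies with $M'=\mu I$.

Suppose a solver is available for $2\mu$. By (a), it gives a temporary solver for $\mu$. Condition (11) implies

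$$\operatorname{tr}[A(A^TA+\mu I)^{-1}A^T]\le\min\{\operatorname{rank}A,\ \|A\|_F^2/\mu_*\}\le r .$$

Apply (c) to obtain $S$. By (a) and (b), we can solve with $(SA)(SA)^T+\mu I$. Apply (c) to $(SA)^T$, which has rank $O(r\log s)$, to obtain $S'$.

The matrix $B=SAS'$ has $\tilde O(r)$ nonzero rows and columns, a nonnegative circuit of size at most $s$, and $\|B\|^2\le12\rho$. By (a), (b) and (a) again, a fast solver for $BB^T+\mu I$ gives one for $A^TA+\mu I$. We build the former on the nonzero rows of $B$; the other rows are trivial.

Let $\theta\ge2$ be a constant and $\mu_j=\theta^{2j}\mu$. Let $J$ be the first index with $\mu_J\ge48\rho$, and put $B_J=0$. For $j<J$, Theorem 1 gives in $s^{1+o(1)}$ operations a matrix $B_j$ with

$$\|B_j-B\|\le\tfrac12\sqrt{\mu_j},\qquad\operatorname{nnz}(B_j)=\tilde O(r\rho/\mu_j)=\tilde O(s\theta^{-2j}).$$

The first bound also holds for $j=J$. Put $M_j=B_jB_j^T+\mu_jI$. The triangle inequality yields

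$$\tfrac14(BB^T+\mu_jI)\preceq M_j\preceq\tfrac94(BB^T+\mu_jI).$$

Hence $M_j$ and $M_{j+1}$ have relative condition number at most $81\theta^2$.

Start from $Z_J=M_J^{-1}$. Preconditioned Chebyshev iteration [19] gives symmetric linear operators $Z_j$ with $\frac12M_j^{-1}\preceq Z_j\preceq\frac32M_j^{-1}$. Each $Z_j$ uses at most $c\theta$ applications of $M_j$ and $Z_{j+1}$, where $c\ge1$ is absolute. With $\theta=2c$, applying $Z_0$ costs

$$\sum_{j\le J}(c\theta)^{j+1}\,\tilde O(s\theta^{-2j})=\tilde O(s).$$

Richardson iteration with $Z_0$ is the required solver for $BB^T+\mu I$.

The new solver does not call the temporary one, so logarithmic factors do not accumulate as $\mu$ decreases. There are $O(\log^2s)$ randomized constructions in total, which gives the stated cost and probability. □

**Algorithm 3** The RCC least squares method

**Input:** A nonnegative circuit for $A$, a vector $b$, a number $r$ as in (11), and a lower bound $\sigma>0$ on the nonzero singular values of $A$.

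**Output:** $x_T$.

1. Build the solver of Lemma 6 for $M=A^TA+\mu_*I$.
2. Set $\lambda=\sigma/\sqrt{\sigma^2+\mu_*}$, $\gamma=(1-\lambda)/(1+\lambda)$ and $x_0=x_{-1}=0$.
3. For $k=0,\dots,T-1$, set $y_k=x_k+\gamma(x_k-x_{k-1})$ and compute $x_{k+1}\approx M^{-1}(\mu_*y_k+A^Tb)$ with relative error $\eta$.

**Theorem 2** Let $A$ be computed by a nonnegative circuit of size at most $s$. Suppose we are given $r\in[1,s]$ satisfying (11) and a lower bound $\sigma>0$ on the nonzero singular values of $A$. Put $\kappa=\|A\|/\sigma$.

Step 1 of Algorithm 3 succeeds in $s^{1+o(1)}$ operations with probability $1-O(s^{-9})$. When it succeeds, for every $b\in\mathbb R^m$ and $0<\varepsilon<1$, suitable $T$ and $\eta$ give

$$\|x_T-A^\dagger b\|\le\varepsilon\|A^\dagger b\|$$

in $\tilde O(s+\sqrt{sr}\,\kappa)$ further operations.

**Proof.** The claim about Step 1 is Lemma 6. Let $x_\star=A^\dagger b$, $z_k=x_k-x_\star$ and $H=\mu_*M^{-1}$. Since $A^Tb=A^TAx_\star$,

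$$z_{k+1}=H\big((1+\gamma)z_k-\gamma z_{k-1}\big)+\zeta_k,\qquad\|\zeta_k\|\le\eta(\|y_k\|+\|x_\star\|).$$

On the range of $A^T$, each eigenvalue $g$ of $H$ satisfies $0<g\le1-\lambda^2=4\gamma/(1+\gamma)^2$. The roots of $t^2-g(1+\gamma)t+g\gamma$ are then conjugate or equal, with modulus $\sqrt{g\gamma}\le1-\lambda$. On the null space of $A$, the roots are $1$ and $\gamma$.

For roots $t_1,t_2$, the response to a unit error after $j$ steps is $p_j=\sum_{i=0}^jt_1^it_2^{j-i}$, so $|p_j|\le j+1$ in all cases. The initial error $z_0=z_{-1}=-x_\star$ lies in the range of $A^T$. Its components are multiplied by $p_k-g\gamma p_{k-1}$ after $k$ steps. Hence

$$\|z_k\|\le(2k+1)(1-\lambda)^k\|x_\star\|+k^2\max_{j<k}\|\zeta_j\|. \tag{12}$$

Choose $T=O(\lambda^{-1}\log(2/(\lambda\varepsilon)))$ so that $(2T+1)(1-\lambda)^T\le\varepsilon/2$, and set $\eta=\varepsilon/(28T^3)$. By induction, (12) gives $\|z_k\|\le(2T+2)\|x_\star\|$ and $\|\zeta_k\|\le14T\eta\|x_\star\|$ for $k<T$. Then (12) at $k=T$ gives $\|z_T\|\le\varepsilon\|x_\star\|$.

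Each iteration costs $\tilde O(s)$, and $\lambda^{-1}\le1+\sqrt{2r/s}\,\kappa$. This proves the operation count. □

**Remark 2** The norm $\|A\|_F$ can be estimated within a constant factor from $O(\log s)$ products with Gaussian vectors. Using the second term in (11), the cost of a solve is also

$$\tilde O\big(s+s^{3/4}\sqrt{\kappa\kappa_F}\big),\qquad\kappa_F=\|A\|_F/\sigma .$$

This bound does not involve the dimensions or the rank of $A$.

**Remark 3** Theorem 2 does not dominate every other method. For two full-rank factors with a very small inner dimension, direct factorization is cheap and does not depend on $\kappa$. We prove no matching lower bound for Theorem 2.

## 4. Examples

The examples in this section are analytic. No numerical experiments are reported.

**Example 1** The term $n/\epsilon^2$ in Theorem 1 is necessary. Let $A$ be block diagonal of order $n$, with $D\times D$ blocks whose entries all equal $1/D$. Then $\|A\|=1$, and $A$ is a product of two nonnegative factors with $s=2n$. If a row of $\tilde A$ has at most $D/2$ nonzeros, the error in that row is at least $(2D)^{-1/2}$. So any accuracy $\epsilon<(2D)^{-1/2}$ requires more than $nD/2$ nonzeros. Taking $D$ of order $\epsilon^{-2}$ gives the claim for small $\epsilon\ge n^{-1/2}$.

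**Example 2** Theorem 1 fails for signed factors. The normalized Walsh-Hadamard matrix is a product of $\log_2n$ factors with $2n$ nonzeros each. It has norm $1$, and all its entries have magnitude $n^{-1/2}$. Any approximation with spectral error at most $1/2$ has at least $3n/4$ nonzeros in every row.

**Example 3** Let $A$ be a product of $L$ nonnegative matrices of order $n$, each with $O(n)$ nonzeros. Table 2 compares the bounds. When $L\ge\kappa^2$, Algorithm 3 runs in almost linear time in the size of the factors.

**Table 2.** Operation counts for Example 3, without logarithmic and subpolynomial factors

| Task | Earlier bound | This paper |
|---|---|---|
| Approximate $A$ with error $\epsilon\lVert A\rVert$ | $Ln/\epsilon^2$ (random walks) | $Ln+n/\epsilon^2$ |
| Approximate $A^\dagger b$ | $Ln\kappa$ (LSQR) | $Ln+\sqrt L\,n\kappa$ |

**Example 4** A sequence of $L$ pairwise averaging steps on $n$ values is a nonnegative circuit of size $O(n+L)$. Its matrix can be approximated in $(L+n/\epsilon^2)^{1+o(1)}$ operations. Similarly, let $T$ be triangular with positive diagonal and nonpositive off-diagonal entries. Substitution is a nonnegative circuit for $T^{-1}$, so Theorem 1 applies to $T^{-1}$ with $s=O(\operatorname{nnz}(T))$.

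## 5. Conclusion

A product of nonnegative matrices can be approximated in spectral norm in time almost linear in $s+(m+n)/\epsilon^2$, whatever the number of factors. This gives a least squares solver for nonnegative factorized systems whose cost depends on the conditioning of the product alone. The results are asymptotic and assume exact arithmetic. It remains open whether the subpolynomial overhead from the cycle decomposition can be made polylogarithmic, and whether the term $\sqrt{sr}\,\kappa$ is optimal.
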